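# Uniform Ergodicity and Worst-Case Rates of Gibbs Samplers for Survival Data Under Mixtures of Dirichlet Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ lifetimes are subject to interval or right censoring, and that their distribution has a mixture of Dirichlet processes prior with constant precision $M$. Doss and Huffer left open whether the standard Gibbs samplers for this model are uniformly ergodic when some observations are right censored. We settle this for a class of models that includes the exponential family with a gamma prior. We give three different necessary and sufficient conditions on the censoring intervals: for the stick-breaking sampler, for the Pólya urn sampler, and for either one with the extra step that moves the clusters.

We then ask how much uniform ergodicity guarantees. Take the exponential/gamma model, with $M$ bounded away from zero and at most $n^{1+o(1)}$. We construct right censored data on which every Gibbs sampler of Doss and Huffer, started from the posterior, needs $\binom{M+n-1}{n-1}^{1-o(1)}$ cycles to cross the posterior median of the mixing parameter. For the urn sampler with the extra step and for the collapsed sampler, we bound the decorrelation time on all right censored data by $O(n^6)$ times this binomial coefficient.

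## 1 Introduction

Suppose that $X_1,\dots,X_n$ are iid from $F$, and that all we learn about $X_i$ is a set $A_i$ containing it. Each $A_i$ is a single point, a bounded interval $(l,r]$, or a half-line $(l,\infty)$. To center the prior for $F$ on a parametric family $\{H_\theta\}$, one draws $\theta$ from a distribution $\nu$ and then draws $F$ from the Dirichlet process with parameter $\alpha_\theta=MH_\theta$ (Ferguson 1973, Antoniak 1974).

Doss and Huffer (2002) compare several Gibbs samplers for the posterior. One, due to Doss (1994), uses stick-breaking, and another uses the Pólya urn as in Escobar (1994). Either may be combined with the extra step of West, Müller, and Escobar (1994) and Bush and MacEachern (1996). Doss and Huffer explain why these chains are uniformly ergodic when all the $A_i$ are bounded. They remark without proof that this can fail otherwise, and leave open the problem of deciding when (their Section 2.6). They also give two chains that are uniformly ergodic in the exponential/gamma model, one being the collapsed sampler of MacEachern (1994). For right censored data they give an exact iid sampler, and in their experiments the urn sampler with the extra step comes close to it in efficiency.

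Related results are known for other models. Petrone, Roberts, and Rosenthal (1999) prove uniform ergodicity for a class of Dirichlet mixture samplers. Papaspiliopoulos and Roberts (2008) show that in linear hierarchical models it is governed by the tails of the error distributions. Tosh and Dasgupta (2014) give slowly mixing examples for finite Gaussian mixtures. None of these papers treats the effect of censoring.

In this paper we first solve the open problem, under three conditions on $(\{H_\theta\},\nu)$ that we verify for the conjugate exponential and normal models. The answer is combinatorial and does not involve $M$. For instance, a sampler with the extra step is uniformly ergodic exactly when the right censored observations do not increase the number of points needed to meet all the sets $A_i$.

We next determine how far the Gibbs samplers can fall behind the exact sampler on right censored data, in the exponential/gamma model. For the urn sampler with the extra step, and for both uniformly ergodic chains, the worst-case decorrelation time lies between $n^{M-o(1)}$ and $O(n^{M+6})$ when $M$ is fixed. It is $4^{n+o(n)}$ when $M=n$.

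Section 2 describes the algorithms. Section 3 gives the criteria for uniform ergodicity, and Section 4 the bounds for right censored data. Section 5 contains illustrations, including a data set of size 100 on which $10^{12}$ cycles are not enough.

## 2 The Algorithms

Let $\pi$ be the posterior distribution of $(\mathbf X,\theta)$. A *cluster* is a maximal set of indices whose coordinates are equal, and $\mathbf c$ is the partition into clusters. For a measure $\beta$, we write $\beta_A$ for its normalized restriction to $A$. We assume that $H_\theta$ has a density $h_\theta$. By Lemma 1 of Antoniak (1974), the law of $\theta$ given $\mathbf X$ is

$$\nu_{\mathbf X}(d\theta)\propto \Big(\prod\nolimits^{\rm dist}h_\theta(X_i)\Big)\nu(d\theta),\tag{2.1}$$

where the product is over distinct values. In the *exponential/gamma model*, $h_\theta(x)=\theta e^{-\theta x}$ and $\nu$ is Gamma$(a,b)$, with rate $b$.

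A cycle of either basic sampler draws $\theta\sim\nu_{\mathbf X}$ and then performs a *sweep*.

- **SB** (stick-breaking). Draw $F$ from the Dirichlet process with parameter $\alpha_\theta+\sum_i\delta_{X_i}$. Then draw the new $X_i\sim F_{A_i}$ independently.
- **PU** (Pólya urn). For $i=1,\dots,n$ in turn, draw $X_i\sim(\alpha_\theta+\sum_{j\ne i}\delta_{X_j})_{A_i}$.

The *extra step* redraws the value of each cluster $C$ from $H_\theta$ conditioned on $\bigcap_{i\in C}A_i$. Exactly observed coordinates never move, and the extra step leaves their clusters in place. We write **SB+** and **PU+** for the samplers that perform the extra step just before or just after the sweep. The point at which a cycle is taken to begin does not affect uniform ergodicity.

Two further samplers appear in Section 4.

- **PU\*** is PU+ with a modified extra step. This step first redraws $\theta$ from its conditional law given $\mathbf c$ and the values of those clusters for which $\bigcap_{i\in C}A_i$ is bounded.
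- **CS** (collapsed) redraws the cluster membership of each $i$ in turn, given the partition $\mathbf c_{-i}$ of the other indices. At the end of the cycle it draws $(\mathbf X,\theta)$ given $\mathbf c$.

A value that is not copied from the current $\mathbf X$ is called *fresh*.

## 3 Uniform Ergodicity

A chain is uniformly ergodic if its total variation distance from $\pi$ tends to zero uniformly in the starting point. This holds if and only if, for some $N$, all the $N$-step transition probabilities dominate a common nonzero measure (Tierney 1994, Proposition 2).

### 3.1 The Criteria

Assume that all the $A_i$ lie in $(t_0,\infty)$ for a finite $t_0$, and that each $h_\theta$ is positive there. Put $\eta_r(\theta)=H_\theta((t_0,r])/H_\theta((t_0,\infty))$. We use the following conditions.

**(C1)** For each $R$, the measures $\nu_{\mathbf X}$ with $\mathbf X\in(t_0,R]^n$ dominate a common nonzero measure.

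**(C2)** There is a set $\Theta_0$ with $\inf_{\mathbf X}\nu_{\mathbf X}(\Theta_0)>0$ such that, for each $R$ and each nondegenerate interval $I\subset(t_0,R]$, both $H_\theta((R,\infty))$ and $H_\theta(I)/H_\theta((t_0,R])$ are bounded away from zero on $\Theta_0$.

**(C3)** For each $r$, $\int\eta_r\,d\nu_{\mathbf X}\to0$ as $\max_iX_i\to\infty$.

In the exponential/gamma model take $t_0=0$. If $\mathbf X$ has $k$ distinct values with sum $s$, then $\nu_{\mathbf X}$ is Gamma$(a+k,b+s)$, which gives (C1). For (C2), take $\Theta_0=(0,\theta_0]$, where $\theta_0$ is the median of Gamma$(a+n,b)$. For (C3), use $\eta_r(\theta)\le r\theta$.

The conditions also hold for $H_\theta=N(\mu,\sigma^2)$ with $\sigma^{-2}\sim{\rm Gamma}(a,b)$ and $\mu\mid\sigma\sim N(\mu_0,\sigma^2/c_0)$. Let $\hat\mu$ minimize $c_0(\mu-\mu_0)^2+\sum^{\rm dist}(X_i-\mu)^2$, and let $S$ be the minimum. Under $\nu_{\mathbf X}$,

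$$\sigma^{-2}\sim{\rm Gamma}(a+k/2,\;b+S/2),\qquad \mu\mid\sigma\sim N\big(\hat\mu,\sigma^2/(c_0+k)\big).$$

Compactness gives (C1). Since $c_0(\hat\mu-\mu_0)^2\le S$, the laws of $1/\sigma$ and $\mu/\sigma$ are tight uniformly in $\mathbf X$, which gives (C2). If $\max_iX_i\to\infty$ then $S\to\infty$, so $\sigma\to\infty$ in probability, and (C3) follows. This covers lognormal lifetimes when no censoring interval starts at time zero.

Suppose from now on that some $A_i$ is a half-line, and let $U$ be the smallest of the half-lines. Call an index, or its coordinate, *bounded* if its set is bounded. Let $\tau$ be the least number of points needed to meet all the $A_i$, and let $\tau_b$ be the least number needed to meet the bounded ones.

**Definition.** A *lock* is a set $L=(-\infty,z]\cup Y$ disjoint from $U$, where $z\ge-\infty$ and $Y$ is a finite, possibly empty, subset of $(z,\infty)$, such that:

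**(L1)** for each $y\in Y$, at least two bounded indices $i$ have $A_i\cap L=\{y\}$;

**(L2)** each bounded $A_i$ either meets $Y$ or contains a bounded $A_j\subset(-\infty,z]$, where $j=i$ is allowed.

**Theorem 1** *Assume (C1)–(C3).*

*(a) SB is uniformly ergodic if and only if some bounded $A_i$ is contained in $U$.*

*(b) PU is uniformly ergodic if and only if there is no lock.*

*(c) Each of SB+ and PU+ is uniformly ergodic if and only if $\tau=\tau_b$.*

*When the relevant condition fails, the supremum over starting points of the total variation distance from $\pi$ equals 1 after every number of cycles.*

The idea is as follows. A very large imputed lifetime forces $H_\theta$ to put almost no mass on the bounded sets, so almost no new clusters form there. The large value can then be removed in bounded time only if an existing cluster can be brought into $U$.

All three conditions can be checked in polynomial time. For (c), use the greedy procedure in Lemma 1 below. For (b), only the positions of $z$ and $Y$ relative to the endpoints matter. Each requirement involves at most three consecutive points of $\{z\}\cup Y$, so dynamic programming applies.

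In the proof we fix $R$ larger than every finite endpoint. A bounded index $i$ is *isolated* if $A_i$ contains no coordinate other than the $i$th.

### 3.2 Necessity

Suppose the condition for the sampler fails. Let $W$ be the set of values of $\mathbf X$ that are at most $R$. Call $\mathbf X$ *trapped* if

- $W\cap U=\emptyset$, in case (a);
- $W\subset L$ for a fixed lock $L$, in case (b);
- $|W|\le\tau_b$, in case (c).

In every case a trapped state has $W\cap U=\emptyset$. In case (c) this is because $W$ would otherwise meet all the sets, giving $\tau=\tau_b$.

For $r\ge R$, let $\mathcal T_r$ be the set of trapped states with no coordinate in $(R,r]$. On $\mathcal T_r$, any coordinate whose set is $U$ exceeds $r$. The set $\mathcal T_r$ is nonempty. Indeed, put the unbounded coordinates beyond $r$, and put the bounded ones outside $U$, in $L$, or on $\tau_b$ points, respectively.

Call a cycle *regular* if it draws no fresh value in $(t_0,r]$, with two permitted exceptions: for an isolated index in an urn sweep, and for a cluster with a bounded member in the extra step.

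A regular cycle maps $\mathcal T_r$ into itself. This is clear in case (a). In case (c), each exception replaces one point of $W$ by another. In case (b), (L1) shows that each $y\in Y$ is held by two coordinates, so the set $A_i$ of an isolated index misses $Y$. It cannot contain $A_j$ for $j\ne i$. By (L2), $A_i\subset(-\infty,z]$, and the fresh value lies in $L$.

Given $\theta$, we bound the probability of each forbidden draw.

- In a stick-breaking sweep, let $G$ be the mass that $F$ gives to fresh points of $A_i\cap(t_0,r]$. The probability that the new $X_i$ is such a point is at most $E[G/(G+F\{X_i\})]$. This is the mean of a beta variable with second parameter at least 1, so it is at most $M\eta_r$.
- In an urn sweep, a bounded index that is not isolated draws a fresh value with probability at most $\alpha_\theta(A_i)\le M\eta_r$.
- A draw from $H_\theta$ conditioned on a half-line in $(t_0,\infty)$ is at most $r$ with probability at most $\eta_r$.

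Thus a cycle is irregular with probability at most $n(M+2)\int\eta_r\,d\nu_{\mathbf X}$. By (C3), for each $\epsilon>0$ and $r\ge R$ there is an $r'\ge r$ such that, from every point of $\mathcal T_{r'}$, one cycle leads into $\mathcal T_r$ with probability at least $1-\epsilon$.

Choose $r$ with $\pi(\mathcal T_r)<\epsilon$ and apply this fact $t$ times. We obtain a starting point from which the chain is in $\mathcal T_r$ after $t$ cycles with probability at least $1-t\epsilon$. Letting $\epsilon\to0$ proves necessity and the last assertion of the theorem.

### 3.3 Moving a Cluster into the Tail

In this subsection we ignore the unbounded indices. A *configuration* assigns a point $x_i\in A_i$ to each bounded index. We consider three kinds of moves.

- A *copy* replaces $x_i$ by another coordinate that lies in $A_i$.
- A *shift* moves a whole cluster to an unoccupied point that lies in the sets of all its members.
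- A *slide* is a shift of an isolated index.

No move increases the number of clusters. We allow copies in case (a), copies and slides in case (b), and copies and shifts in case (c).

**Lemma 1** *If the condition in Theorem 1 holds, then from every configuration the allowed moves can produce a coordinate in $U$.*

*Proof.* Case (a) needs no moves.

In case (b), suppose that $U$ cannot be reached from $x$. We construct a lock. After replacing $x$ by a reachable configuration with the fewest clusters, we may assume that the number of clusters never changes. Rank the values in increasing order. A copy now leaves the set of values unchanged. A slide changes one value but not its rank, because $A_i$ is an interval containing no other value.

Let $p$ be the largest rank held by an isolated index in any reachable configuration. Take such a configuration and such an index $d$, and slide $x_d$, if necessary, to $z=\max A_d$. Call the result $x^*$, and let $Y$ be its set of values above $z$. If no index is ever isolated, let $x^*=x$ and $z=-\infty$, and let $Y$ consist of all the values. The set $L=(-\infty,z]\cup Y$ misses $U$, since $x^*$ is reachable.

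To check (L1), fix $y\in Y$. Starting from $x^*$, let each holder of $y$ whose set contains another value copy that value. Since no cluster can disappear, some holder remains. If only one remained, it would be isolated, contrary to the choice of $Y$. So two remain. Their sets are intervals that contain $y$, but neither $z$ nor any other point of $Y$. This is (L1).

To check (L2), suppose that $A_i$ misses $Y$. Then $x_i^*\le z$, so $z$ is finite. If $A_i\subset(-\infty,z]$ we are done. Otherwise $i\neq d$, and $x_i^*$ lies to the left of $A_d$ because $d$ is isolated. As $A_i$ also contains a point beyond $z$, it contains $A_d$. Hence $L$ is a lock.

In case (c) we use the classical greedy procedure for piercing intervals. At stage $j$, choose a remaining bounded set $A_{d_j}$ with the smallest right endpoint $r_j$, and discard all the sets containing $r_j$. If there are $k$ stages, then $r_1,\dots,r_k$ meet all the bounded sets, and $A_{d_1},\dots,A_{d_k}$ are disjoint. Thus $\tau_b=k$. If $r_k\notin U$, these $k$ sets also miss $U$, and $\tau>k$. So $r_k\in U$.

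Suppose that each index discarded before stage $j$ has been placed at the point that discarded it. The cluster of $d_j$ then consists of remaining indices. Their sets contain $x_{d_j}\le r_j$ and have right endpoints at least $r_j$, so they contain $r_j$. If $r_j$ is unoccupied, shift this cluster there. Then let all the indices discarded at stage $j$ copy $r_j$. By induction, $r_k$ is eventually occupied. ∎

### 3.4 Sufficiency

We must show that the sampler can carry out the moves of Lemma 1, although it cannot skip an update.

Say that two points of $(t_0,R]$ are in the same *cell* if they belong to the same sets $A_i$. Each cell is either an exact observation or contains a nondegenerate interval. The *pattern* of a configuration records its clusters and their cells. There are finitely many patterns, and the pattern determines which patterns can be reached in one move. The destination of a shift is never an exact observation, since those points are always occupied.

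Call an outcome *available* if its conditional probability is bounded below by a positive constant depending only on the data and the prior. By (C2), $\theta\in\Theta_0$ is available in every cycle. Given this, the following outcomes are available.

1. In an urn update, $X_i$ may copy any specified other coordinate in $A_i$. An unbounded coordinate may go beyond $R$. An isolated coordinate that is not an exact observation may go to any specified cell of $A_i$.
2. In the extra step, each cluster with a bounded member and no exact observation may go to any specified nondegenerate cell common to its sets. Clusters with no bounded member may go beyond $R$.
3. In a stick-breaking sweep, we may prescribe for every $i$ a set $E_i\subset A_i$ that is either a current value or $(R,\infty)$. Indeed, with $\beta=\alpha_\theta+\sum_j\delta_{X_j}$, the probability that each new $X_i$ lies in $E_i$ is at least $E\prod_iF(E_i)\ge\prod_i\{\beta(E_i)/(M+2n)\}$.

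In the first cycle, send the unbounded coordinates beyond $R$, and keep them there for the time being. For SB, a bounded coordinate is already in $U$. For SB+, each later cycle can make one prescribed move and otherwise preserve the pattern, so Lemma 1 brings a bounded coordinate into $U$.

For PU and PU+, call a pattern *stable* if every index that is alone in its cluster is isolated. An urn update can preserve the pattern unless its index is alone and not isolated. In that case it can copy another coordinate, which lowers the number of clusters.

Attach to each pattern the pair $(k,\ell)$, where $k$ is the number of clusters and $\ell$ is the least number of moves needed to reach $U$. A cycle that starts from an unstable pattern can lower $k$. A cycle that starts from a stable pattern with $\ell>0$ can preserve it until the first move of a shortest route is due, and then make that move. Its later updates can each preserve the pattern or lower $k$. In both cases $(k,\ell)$ decreases lexicographically. After boundedly many cycles we therefore have a stable pattern with a bounded coordinate $X_j\in U$.

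For all four samplers, in the next sweep let every unbounded coordinate copy $X_j$, while the pattern is preserved. In an urn sweep this does not disturb the other isolated indices, since their sets do not contain $X_j$. If an unbounded coordinate has joined $j$ before $j$ is updated, then $j$ copies it back.

Now $j$ and all the unbounded indices belong to one cluster. They can stay together for any fixed number of further cycles by copying one another, and the extra step keeps their value in $A_j$. Hence there are $N$ and $\delta>0$ such that, from every starting point,

$$\Pr\{\mathbf X^{(N)}\in(t_0,R]^n\}\ge\delta.$$

On this event, (C1) gives a common lower bound for the law of the next $\theta$. Given $\theta$, the output of either sweep dominates the product of the measures $\alpha_\theta(\,\cdot\cap A_i)/(M+2n)$ over the censored indices, whatever its input. An extra step after the sweep applies a fixed kernel to this lower bound. So the $(N+1)$-step transition probabilities dominate a common nonzero measure. This completes the proof of Theorem 1. ∎

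## 4 Right Censored Data

Now suppose each $A_i$ is $\{T_i\}$ or $(T_i,\infty)$. Arrange that $T_1\ge\dots\ge T_n$, with censored observations first in case of ties, and put $w_i=MH_\theta((T_i,\infty))$. Doss and Huffer (2002, Section 2.1) show that the posterior of $\theta$ is proportional to

$$\nu(d\theta)\prod\nolimits^{\rm dist}_{i\ \rm uncensored}h_\theta(T_i)\prod_{i\ \rm censored}(i-1+w_i).\tag{4.1}$$

They also show that $\mathbf X$ given $\theta$ can be generated sequentially, which we express as follows. For the censored $i$, choose independent $J_i\in\{1,\dots,i\}$ with

$$\Pr(J_i=j)=\frac1{i-1+w_i}\quad(j<i),\qquad \Pr(J_i=i)=\frac{w_i}{i-1+w_i}.\tag{4.2}$$

Set $X_i=X_{J_i}$ if $J_i<i$, and draw $X_i\sim(H_\theta)_{A_i}$ otherwise.

We compare the Gibbs samplers with this exact scheme through the *decorrelation time* $t_{\rm dec}$. This is the least $t\ge1$ such that, in the stationary chain, any two square integrable functions of states $t$ cycles apart have correlation at most $1/2$. Exact sampling has $t_{\rm dec}=1$. Define

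$$\Lambda=\prod_{i=1}^{n-1}\Big(1+\frac Mi\Big)=\binom{M+n-1}{n-1}.$$

**Theorem 2** *Consider the exponential/gamma model with $a,b$ fixed, and let $M=M_n$ satisfy $\inf_nM_n>0$ and $M_n\le n^{1+o(1)}$. There are right censored data sets of size $n$ with the following property. For each $\epsilon>0$ and each of the six samplers of Section 2, started from $\pi$, the probability that $\theta$ crosses its posterior median within $\Lambda^{1-\epsilon}$ cycles tends to zero. In particular, $t_{\rm dec}\ge\Lambda^{1-o(1)}$.*

**Theorem 3** *In the exponential/gamma model, for all $M>0$ and all right censored data, the samplers PU+, PU\* and CS satisfy*

$$t_{\rm dec}\le 230\,C_a\,n^6\Lambda,$$

*where $C_a\geq 1$ depends only on $a$. If observation 1 is uncensored, the bound holds with $C_a=1$ for every family of positive densities and every prior for which the posterior is proper.*

For fixed $M$ we have $\Lambda\sim n^M/\Gamma(M+1)$. If $M\to\infty$ with $M\le n^{1+o(1)}$, then $\log n=o(\log\Lambda)$, so the worst-case decorrelation time of these three samplers is $\Lambda^{1+o(1)}$.

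### 4.1 The Lower Bound

Take $k$ distinct failure times below $T$, with sum $s$, and $m=n-k$ observations censored at $T$. Put

$$x=\theta T,\qquad\kappa=a+k,\qquad\rho=(b+s)/T,$$

and let $K+1$ be the number of clusters among the censored observations. Define coefficients $e_j$ by

$$g(x)=\prod_{i=1}^{m-1}\Big(1+\frac{Me^{-x}}i\Big)=\sum_{j=0}^{m-1}e_je^{-jx}.$$

By (4.1) and (4.2), the posterior of $(K,x)$ is proportional to the measure

$$\mu(K=j,\,dx)=e_j\,x^{\kappa-1}e^{-(\rho+1+j)x}\,dx/\Gamma(\kappa).\tag{4.3}$$

We use a bottleneck between two phases, in the spirit of Gore and Jerrum (1999). For an integer $j_*\ge1$ and a number $x_*>0$, let $D=\{(K-j_*)(x-x_*)\ge0\}$. Bounding the indicator of $D$ by $e^{(K-j_*)(x-x_*)}$ and integrating gives

$$\mu(D)\le g(x_*)\,e^{j_*x_*}(\rho+1+j_*)^{-\kappa}.\tag{4.4}$$

The complement of $D$ consists of the two regions $\{K<j_*,\,x>x_*\}$ and $\{K>j_*,\,x<x_*\}$. Let $\mathcal E_t$ be the event that the states at times $0,\dots,t$ do not all lie in the same one of these regions.

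**Lemma 2** *For each of the six samplers, started from $\pi$, and each $t\ge1$, we have $\Pr(\mathcal E_t)\le(2j_*+4)\,t\,\pi(D)$.*

*Proof.* Except for CS, a cycle consists of at most three steps, each of which preserves $\pi$ and leaves either $\theta$ or $K$ unchanged. No such step leads from one region to the other. So $\mathcal E_t$ requires a visit to $D$, and its probability is at most $(3t+1)\pi(D)$.

For CS, each update changes $K$ by at most one. So $\mathcal E_t$ requires either a visit to $D$ at one of the $t+1$ times, or an update that moves $K$ between $j_*$ and $j_*-1$. A downward move requires that $K=j_*$ and that the updated index is censored and alone in its cluster. At most $j_*+1$ indices are of this kind. Each update is reversible, so upward and downward moves are equally likely. The expected number of these moves per cycle is therefore at most $2(j_*+1)\pi(K=j_*)$. Finally, $\{K=j_*\}\subset D$. ∎

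*Proof of Theorem 2.* Let $V=\log\Lambda$. We use the inequality

$$\log(1+uy)\ge u\log(1+y),\qquad 0\le u\le1,\ y\ge0.\tag{4.5}$$

It gives $V\ge\min(M,1)\log n$. We also have

$$\min(\lfloor M\rfloor,n-1)\log2\le V\le(n-1)\log\frac{e(M+n)}{n-1}.$$

Hence $V\to\infty$, $\log n=O(V)$, $M=O(V^2)$, and $V=o(n\log n)$. Choose

$$k=\Big\lceil\frac{2V}{\log V}\Big\rceil,\qquad j_*=\Big\lceil\frac V{(\log V)^2}\Big\rceil,\qquad x_*=\log\{1+M(1+\log n)\}.$$

Then $k=o(n)$, $x_*\to\infty$, $x_*=O(\log V)$, and $\log\Gamma(\kappa+1)=2V+o(V)$. Take $T=2b$. Every $\rho\in[1,k/2]$ can be obtained from suitable failure times, since $0<\rho T-b<kT$. The estimates (4.6) and (4.7) below are uniform in this range.

We have $\log g(x_*)\le Me^{-x_*}(1+\log n)\le1$. Also $j_*x_*=o(V)$ and $\kappa\log j_*=2V+o(V)$. So (4.4) gives

$$\mu(D)\le e^{-2V+o(V)}.\tag{4.6}$$

The factors of $\Lambda$ decrease, so $\log g(0)\ge V(m-1)/(n-1)=V-o(V)$. Put $x_1=1/\log V$. By (4.5), $\log g(x_1)\ge e^{-x_1}\log g(0)=V-o(V)$. Integrating (4.3) over $x\le x_1$ shows that the total mass of $\mu$ is at least

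$$g(x_1)e^{-(\rho+1)x_1}x_1^\kappa/\Gamma(\kappa+1)=e^{-V+o(V)}.\tag{4.7}$$

Therefore $\pi(D)\le\Lambda^{-1+o(1)}$.

It remains to make $x_*$ the median. When $\rho=1$,

$$\mu(x\le x_*)\le\Lambda x_*^\kappa/\Gamma(\kappa+1)=e^{-V+o(V)},\qquad\mu(K=0)=2^{-\kappa}=e^{-o(V)},$$

so $\pi(x\le x_*)\to0$. When $\rho=k/2$, the posterior mean of $x$ is at most $\kappa/(1+k/2)$, which is bounded, so $\pi(x\le x_*)\to1$. By continuity, for large $n$ some $\rho$ gives $\pi(x\le x_*)=1/2$.

For these data, Lemma 2 gives $\Pr(\mathcal E_t)\to0$ uniformly in $t\le\Lambda^{1-\epsilon}$. The autocorrelation of ${\rm sign}(x-x_*)$ at lag $t$ is at least $1-2\Pr(\mathcal E_t)$, which gives the bound on $t_{\rm dec}$. ∎

### 4.2 The Upper Bound

We treat the partition and the parameter separately. The first lemma uses the permutation form of the Chinese restaurant process (Pitman 2006) and the path method of Diaconis and Saloff-Coste (1993).

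**Lemma 3** *Under $\pi(\cdot\mid\theta)$, every function $\phi$ of $\mathbf c$ satisfies*

$${\rm Var}\,\phi\le2n^4\sum_{y\ \rm censored}E\,{\rm Var}(\phi\mid\mathbf X_{-y}).$$

*Proof.* An *arrangement* divides $\{1,\dots,n\}$ into ordered lists, each headed by its smallest element, with uncensored indices occurring only as heads. Build one from (4.2) by inserting $1,\dots,n$ in turn. An index $i$ starts a new list if it is uncensored or if $J_i=i$. Otherwise it goes immediately after $J_i$.

This is a bijection between vectors $J$ and arrangements $\omega$. The probability $p(\omega)$ is proportional to the product of $w_h$ over the censored heads $h$. Given $\omega$, each list receives an independent value whose law depends only on its head. Almost surely $\mathbf c$, and hence $\phi$, is a function of $\omega$.

For a censored $y$, consider the arrangements in which $y$ is either not a head or is alone in its list. Write $\omega\sim_y\omega'$ if two of these agree after $y$ is deleted. Each equivalence class $\mathcal G$ has at most $n$ members, and they all give the same conditional law of $\mathbf X_{-y}$. Thus $\omega$ and $\mathbf X_{-y}$ are independent given $\mathcal G$, and

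$$E\,{\rm Var}(\phi\mid\mathbf X_{-y})\ge\sum_{\mathcal G} p(\mathcal G){\rm Var}(\phi\mid\mathcal G).$$

Put $d(\omega,\omega')=\min\{p(\omega),p(\omega')\}(\phi(\omega)-\phi(\omega'))^2$. If $\bar\phi$ is the mean of $\phi$ on the class, then $d(\omega,\omega')\le2p(\omega)(\phi(\omega)-\bar\phi)^2+2p(\omega')(\phi(\omega')-\bar\phi)^2$. Summing over unordered pairs gives

$$\sum_{\omega\sim_y\omega'}d(\omega,\omega')\le2n\,E\,{\rm Var}(\phi\mid\mathbf X_{-y}).\tag{4.8}$$

Since the $J_i$ are independent, the Efron–Stein inequality (Steele 1986) gives ${\rm Var}\,\phi\le\sum_iE\,{\rm Var}(\phi\mid J_{-i})$. Writing each conditional variance as a sum over pairs, we get

$${\rm Var}\,\phi\le\sum d(\omega,\omega'),\tag{4.9}$$

where the sum is over unordered pairs that differ in exactly one $J_i$.

Take such a pair. The index $i$, together with the later indices whose chain of $J$-values leads to $i$, forms a consecutive segment $(y_1,\dots,y_r)$ with $y_1=i$. Neither the order within this segment nor the arrangement of the other indices depends on $J_i$. In at least one of the two arrangements, say $\omega'$, the segment follows some element $v$.

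Pass from $\omega$ to $\omega'$ by moving $y_r,y_{r-1},\dots,y_1$, one at a time, to the place immediately after $v$. The step that moves $y_s$ joins two arrangements related by $\sim_{y_s}$. Every arrangement on the path except the last has the same heads as $\omega$, and so the same probability. By the Cauchy–Schwarz inequality, $d(\omega,\omega')$ is at most $n$ times the sum of $d$ over the steps.

Suppose we know a step, its direction, the moved index, and the integers $s\le r\le n-1$. Then $y_1,\dots,y_{s-1}$ are the immediate predecessors of the moved index before the step, and $y_{s+1},\dots,y_r$ are its immediate successors after the step. This determines $\omega$ and $\omega'$. So each term of (4.8) is used by at most $n^2$ paths. Combining (4.8) and (4.9) proves the lemma. ∎

**Lemma 4** *Under the assumptions of Theorem 3, every square integrable function $\psi$ of $\theta$ satisfies ${\rm Var}\,\psi\le C_a\Lambda\,E\,{\rm Var}(\psi\mid\mathbf X)$.*

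*Proof.* Let $E_0$ be the event that every censored $X_i$ with $i\ge2$ equals an earlier coordinate. By (4.2), $\pi(E_0\mid\theta)\ge1/\Lambda$. With $\gamma=E(\psi\mid E_0)$,

$${\rm Var}\,\psi\le E(\psi-\gamma)^2\le\Lambda\,\pi(E_0)\,{\rm Var}(\psi\mid E_0).$$

Since $E_0$ is determined by $\mathbf X$, it suffices to show that

$${\rm Var}(\psi\mid E_0)\le C_aE\{{\rm Var}(\psi\mid\mathbf X)\mid E_0\}.\tag{4.10}$$

If observation 1 is uncensored, then on $E_0$ the distinct values are just the failure times. By (2.1), $\nu_{\mathbf X}$ is constant on $E_0$, and (4.10) holds with $C_a=1$.

Otherwise we are in the exponential/gamma model. Let there be $k$ distinct failure times with sum $s$, and put $\kappa=a+k$ and $b^*=b+s+T_1$. Given $E_0$, we have $\theta\sim{\rm Gamma}(\kappa,b^*)$, the excess $X_1-T_1$ is exponential with rate $\theta$, and $\nu_{\mathbf X}$ is Gamma$(\kappa+1,\,b^*+X_1-T_1)$. In terms of $u=1/\theta$, the reversible chain $\theta\to\mathbf X\to\theta'$ for this conditional law is

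$$u'=(b^*+Zu)/G,$$

where $Z$ is standard exponential and $G$ is an independent Gamma$(\kappa+1,1)$ variable.

Put $q=\min(a,1)/2$. For two copies driven by the same $Z$ and $G$, each step multiplies $E|u-\tilde u|^q$ by

$$E(Z/G)^q\le\lambda:=\frac{\Gamma(1+q)\Gamma(a+1-q)}{\Gamma(a+1)}.$$

The inequality holds because $G$ increases stochastically with $\kappa$. We have $\lambda<1$, since this expression is strictly log-convex in $q$ and equals 1 at $q=0$ and $q=a$.

We pass from contraction to a spectral bound by a standard argument (see Hairer, Stuart, and Vollmer 2014). Since $Eu^q<\infty$, coupling with an independent stationary starting point shows that every bounded Lipschitz function of $u$ has lag-$t$ autocovariance $O(\lambda^t)$. After centering, its spectral measure is therefore supported in $[-\lambda,\lambda]$. Such functions are dense, so the transition operator has norm at most $\lambda$ on centered functions. This is (4.10) with $C_a=1/(1-\lambda)$. ∎

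*Proof of Theorem 3.* Let $f\in L^2(\pi)$ have mean zero. Let $\Delta$ be the maximum of $\|f-E(f\mid\mathcal F)\|$ as $\mathcal F$ ranges over

$$\sigma(\mathbf X),\qquad\sigma(\mathbf c,\theta),\qquad\sigma(\mathbf X_{-y},\theta)\quad(y\text{ censored}).\tag{4.11}$$

Put $\phi=E(f\mid\mathbf c,\theta)$ and $\psi=E(f\mid\theta)$. Then $\|f-\phi\|\le\Delta$, and so $\|\phi-E(\phi\mid\mathbf X_{-y},\theta)\|\le2\Delta$. Lemma 3 gives $\|\phi-\psi\|^2\le8n^5\Delta^2$. Hence

$$\|f-\psi\|\le4n^{5/2}\Delta,\qquad\|\psi-E(\psi\mid\mathbf X)\|\le5n^{5/2}\Delta.$$

By Lemma 4,

$$\|f\|^2=\|f-\psi\|^2+\|\psi\|^2\le41\,C_a\Lambda n^5\Delta^2.\tag{4.12}$$

For each of the three samplers, the operator $Q$ of one cycle is a product of at most $n+3$ conditional expectations. Each $\sigma$-field in (4.11) contains one of the conditioning $\sigma$-fields, which for CS are the $\sigma(\mathbf c_{-i})$.

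We finish with the telescoping argument for products of projections, as in Gaitonde and Mossel (2024). Let $f=f_0,f_1,\dots$ be the successive projections, ending with $Qf$. By orthogonality, $\sum_l\|f_l-f_{l-1}\|^2=\|f\|^2-\|Qf\|^2$. For each $\mathcal F$ in (4.11), some $f_l$ is $\mathcal F$-measurable. Therefore

$$\Delta^2\le\max_l\|f-f_l\|^2\le(n+3)(\|f\|^2-\|Qf\|^2).$$

With (4.12), this gives $\|Qf\|^2\le\{1-(164\,C_an^6\Lambda)^{-1}\}\|f\|^2$. Thus $\|Q^tf\|\le\|f\|/2$ once $t\ge228\,C_an^6\Lambda$. ∎

## 5 Illustrations and Discussion

Throughout this section we use the exponential/gamma model. Table 1 shows that the three conditions of Theorem 1 are different. Its second and third rows show that merely repeating an observation can destroy uniform ergodicity.

| Bounded sets | SB | PU | SB+ and PU+ |
|---|---|---|---|
| $(3,4]$ | yes | yes | yes |
| $(1,3]$ | no | yes | yes |
| $(1,3],\ (1,3]$ | no | no | yes |
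| $(1,3],\ (1,2]$ | no | no | no |

Table 1: Uniform ergodicity when $U=(2,\infty)$.

The answer can depend on observations far from the tail. Let $A_i=(2i-2,\,2i+1]$ for $i=1,\dots,m$, and let $U=(2m,\infty)$. Then $\tau_b=\lceil m/2\rceil$ and $\tau=\lceil(m+1)/2\rceil$. So PU+ is uniformly ergodic exactly when $m$ is odd, and deleting the earliest observation reverses the answer.

Next consider the radiation-only group of the breast cancer data (Finkelstein and Wolfe 1985), which Doss and Huffer analyze with PU+. The points $5,10,15,25,34,44$ meet all the bounded intervals, whereas the observed sets

$$(0,5],\ (6,10],\ (11,15],\ (17,25],\ (27,34],\ (37,44],\ (46,\infty)$$

are disjoint. Thus $\tau_b=6$ and $\tau=7$, and the chain is not uniformly ergodic for any $(a,b,M)$.

For right censored data, all three conditions say that some failure time exceeds every censoring time. This fails for the treatment group of the Gehan (1965) data, which they also use. These statements concern extreme starting points, and they do not conflict with the good performance reported from ordinary ones.

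The slow mixing in Theorem 2 does not require an extreme starting point, and it appears at moderate sample sizes. Take $(a,b,M)=(2,88,1000)$, one of the priors used by Doss and Huffer. Suppose that 55 subjects fail on days $1,2,\dots,55$ and that 45 are censored on day 1628. Then $\kappa=57$ and $\rho=1$. With $j_*=8$ and $x_*=\log250$, equations (4.3) and (4.4) give

$$\mu(D)\le\binom{48}4\,250^8\,10^{-57}<3\times10^{-33},$$

$$\mu(K=0)=2^{-57}>6\times10^{-18},\qquad\mu(K=44)=\frac{1000^{44}}{44!\,46^{57}}>6\times10^{-18}.$$

Start any of the six samplers from the posterior conditioned on the 45 imputed values being all equal. By Lemma 2, with probability at least .99 the mean $1/\theta$ stays below $1628/\log250\approx295$ days for $10^{12}$ cycles. Condition instead on their being all distinct, an event of nearly the same posterior probability. Then with probability at least .99 the mean stays above this threshold for $10^{12}$ cycles.

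Lemma 2 uses nothing about the sweep except that it preserves $\pi$ and holds $\theta$ fixed. The lower bound therefore remains true even if $\mathbf X$ is drawn exactly given $\theta$ in every cycle. The exact sampler escapes it because it draws $\theta$ directly from (4.1).

Theorem 2 is a worst-case statement and does not describe typical data. For fixed $M$, our bounds also leave a gap of six in the exponent of $n$.

## References

Antoniak, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *The Annals of Statistics* **2** 1152–1174.

Bush, C. and MacEachern, S.N. (1996). A semiparametric Bayesian model for randomised block designs. *Biometrika* **83** 275–285.

Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *The Annals of Applied Probability* **3** 696–730.

Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *The Annals of Statistics* **22** 1763–1786.

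Doss, H. and Huffer, F.W. (2002). Monte Carlo methods for Bayesian analysis of survival data using mixtures of Dirichlet process priors. Manuscript, August 2002.

Escobar, M.D. (1994). Estimating normal means with a Dirichlet process prior. *Journal of the American Statistical Association* **89** 268–277.

Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics* **1** 209–230.

Finkelstein, D.M. and Wolfe, R.A. (1985). A semiparametric model for regression analysis of interval-censored failure time data. *Biometrics* **41** 933–945.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

Gehan, E.A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* **52** 203–223.

Gore, V.K. and Jerrum, M.R. (1999). The Swendsen–Wang process does not always mix rapidly. *Journal of Statistical Physics* **97** 67–86.

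Hairer, M., Stuart, A.M., and Vollmer, S.J. (2014). Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *The Annals of Applied Probability* **24** 2455–2490.

MacEachern, S.N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Communications in Statistics, Simulation and Computation* **23** 727–741.

Papaspiliopoulos, O. and Roberts, G. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *The Annals of Statistics* **36** 95–117.

Petrone, S., Roberts, G.O., and Rosenthal, J.S. (1999). A note on convergence rates of Gibbs sampling for nonparametric mixtures. *Far East Journal of Theoretical Statistics* **3** 213–225.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Springer-Verlag, Berlin.

Steele, J.M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *The Annals of Statistics* **14** 753–758.

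Tierney, L. (1994). Markov chains for exploring posterior distributions. *The Annals of Statistics* **22** 1701–1728.

Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proceedings of the 31st International Conference on Machine Learning*.

West, M., Müller, P., and Escobar, M.D. (1994). Hierarchical priors and mixture models, with application in regression and density estimation. In *Aspects of Uncertainty: A Tribute to D.V. Lindley* (P. Freeman and A.F.M. Smith, eds.) 363–386, Wiley, New York.
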